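# Deducing new rules in robust logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a system has learned some rules about assemblies of blocks, each failing in a small fraction of cases, and proposes to adopt a further rule without testing it. When may it do so, and how much accuracy does it lose? Valiant's robust logic addresses these questions for conclusions about one scene. It leaves open the deduction of new rules.

We treat both questions for symmetric distributions, asking for guarantees that survive as the number of objects grows. The answers reverse those of classical logic. Whether accurate premises force an accurate conclusion is decidable, even for recursive rules with alternating quantifiers, where classical consequence is undecidable. Whether the error of the conclusion stays within a constant factor of that of the premises is $\Sigma^0_2$-complete, even for quantifier-free rules on binary relations, where classical consequence is decidable. If error is measured relative to the precondition of a rule, then the first question also becomes $\Sigma^0_2$-hard. In these last two senses no sound proof procedure is complete.

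It follows further that no algorithm decides whether the induced density of one finite family of graphs is at most a constant multiple of that of another. This extends the undecidability theorem of Hatami and Norin from inequalities with given coefficients to orders of magnitude.

*Keywords:* PAC semantics; Deduction; Soundness; Completeness; Default reasoning; Exchangeability; Undecidability

## 1. Introduction

Hume argued that "all knowledge degenerates into probability" [16], since each step of an argument carries some chance of error. For a system that learns its premises this is a practical matter. It needs to know which arguments preserve accuracy, and at what rate.

Valiant's robust logic [26] makes the matter precise. Rules are learned from scenes drawn from a distribution that treats all objects alike. They are then chained to predict the obscured parts of a new scene. The error of a prediction is bounded by adding up the errors of all the rules over all their bindings. The paper ends by asking what can be said about deducing new rules.

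The same addition of errors applies to any rule that follows classically from the premises. This is an unsatisfactory answer for two reasons. The bound grows with the number of objects, so that for premises of fixed accuracy it eventually says nothing. It also misses sound inferences. If two blocks are rarely both keystones, then in a large assembly one block is rarely a keystone. This follows from symmetry, and has no classical proof.

We therefore consider all the inferences whose soundness is independent of the number of objects. Let $\Phi(\delta)$ be the largest error that the conclusion can have, in large scenes, when each premise has error at most $\delta$. We prove the following.

(i) It is decidable whether $\Phi(\delta)\to0$ as $\delta\to0$. For bounded arity the problem is coNP-complete, like propositional consequence, and for Horn rules it takes polynomial time. When convergence occurs, it is at least as fast as a power of $\delta$.

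(ii) It is $\Sigma^0_2$-complete whether $\Phi(\delta)=O(\delta)$. Thus the inferences that lose only a constant factor can be neither enumerated nor systematically refuted. Quantifier-free rules with a fixed number of variables over binary relations suffice. For unary relations the problem is decidable.

(iii) Suppose that the error of a rule is measured among the cases in which its precondition holds, as in probabilistic default reasoning. Then no algorithm can even separate conclusions that are within a fixed factor as accurate as their premise from conclusions that can be always wrong while the premise is almost always right.

The main result is (ii), and (iii) is derived from it. There are two obstacles to proving it. Quantifier-free rules cannot assert that anything exists, so a computation written on the objects can be broken by removing one of them. Also, an inequality with a free constant is insensitive to bounded changes in the frequencies of objects, so exact numerical coincidences cannot be used to encode integers.

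We overcome these by representing the steps of a computation as *distances* between objects. A graph with many more edges than vertices has a part in which one can walk forever without turning back. Two such walks from a common origin span a grid of pairs, and quantifier-free rules can force a halting computation to appear on it. Conversely, any halting computation can be written in this way on a product of two graphs of large girth and large degree.

## 2. Scenes

Fix a finite set of relations. A *scene* $\sigma$ on a finite nonempty set $\mathcal A$ of *tokens* gives a truth value to each relation on each tuple of tokens of the appropriate length. A distribution $D$ on the scenes with $n$ tokens is *symmetric* if it is invariant under permutations of the tokens. For a formula $\varphi(x_1,\dots,x_s)$ and $n\ge s$, we write $D(\varphi)$ for the probability that $\varphi$ holds at a fixed tuple of distinct tokens.

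In the rest of this section $\varphi$ is quantifier-free. Our formulas never use the equality symbol. The *density* $p_\sigma(\varphi)$ is the probability that $\varphi$ holds in $\sigma$ when its variables are bound to independent uniformly chosen tokens. Unused variables do not affect it. We write $\varphi\times\psi$ for the conjunction of $\varphi$ and $\psi$ on disjoint sets of variables, and $\varphi^k$ for the $k$-fold product. Then

$$p_\sigma(\varphi\times\psi)=p_\sigma(\varphi)\,p_\sigma(\psi).$$

A scene $\sigma$ can also serve as a population from which other scenes are drawn. Send each of $n$ new tokens to an independent uniformly chosen token of $\sigma$, and copy the relations. We call the resulting distribution $\sigma^{(n)}$.

**Fact 2.1.** *Let $\varphi$ have $s\le n$ variables.*

(a) *If $D$ is symmetric on $n$ tokens, then $|D(\varphi)-\mathbb E_{\sigma\sim D}\,p_\sigma(\varphi)|\le s^2/(2n)$.*

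(b) *The distribution $\sigma^{(n)}$ is symmetric, and $\sigma^{(n)}(\varphi)=p_\sigma(\varphi)$.*

**Proof.** By symmetry, $D(\varphi)$ is the expected probability of $\varphi$ at a random tuple of distinct tokens. Independent choices fail to be distinct with probability at most $s^2/(2n)$. This gives (a). Part (b) is immediate. □

A distribution on $s$ tokens is *extendible* if, for every $n\ge s$, it is the restriction of a symmetric distribution on $n$ tokens. Each $\sigma^{(s)}$ is extendible. By (a), a linear inequality among densities that holds in every scene also holds among the probabilities of every extendible distribution.

## 3. A logic of new rules

### 3.1. Syntax

As in [26], an *independently quantified expression*, or simply an *expression*, has the form

$$\triangle_1y_1\cdots\triangle_ky_k\;R(z_1,\dots,z_j).$$

Each $\triangle_h$ is $\exists$ or $\forall$, and each argument is either a free variable or one of the $y_h$. The quantifiers range over all tokens. We delete any quantifier whose variable does not occur. An atom is an expression with $k=0$.

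A *rule* $q$ has the form

$$\forall x_1,\dots,x_s\quad Q\to\psi ,$$

where the *precondition* $Q$ and the formula $\psi$ are Boolean combinations of expressions, given by circuits. Its *violation* is the formula $\bar q=Q\wedge\neg\psi$. A *binding* maps $x_1,\dots,x_s$ to distinct tokens. A rule without this distinctness requirement amounts to the set of rules obtained by identifying its variables in all ways. We let $\alpha\ge1$ bound both the arities of the relations and the number $s$. Rule sets may be recursive.

In [26], $\psi$ is an equivalence with an atom $R(x_1,\dots,x_s)$ on its right. Any $\psi$ can be put in that form with a dummy relation $R$, since it is equivalent to $(\psi\equiv R)\equiv R$. We do not treat two options allowed there: inequality constraints on the quantified variables, and preconditions that cannot be expressed in the vocabulary. These omissions limit only our positive result.

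### 3.2. Semantics

The *error* of $q$ in a symmetric distribution is $er_D(q)=D(\bar q)$. This is the measure used in [26].

**Definition.** For a finite rule set $S$, a rule $q$ and $\delta>0$, let

$$\Phi(\delta)=\limsup_{n\to\infty}\ \sup\{er_D(q): D\text{ symmetric on }n\text{ tokens},\ er_D(r)\le\delta\text{ for all }r\in S\},$$

where an empty supremum is zero. The rule $q$ is a *robust consequence* of $S$ if $\Phi(\delta)\to0$ as $\delta\to0$. It is a *linear consequence* if there is a constant $C$ with $\Phi(\delta)\le C\delta$ for all $\delta>0$.

For example, take the premise $\neg(\mathit{key}(x)\wedge\mathit{key}(y))$ and the conclusion $\neg\mathit{key}(x)$. Fact 2.1 and the Cauchy–Schwarz inequality give $\Phi(\delta)\le\sqrt\delta$. For $\delta\le1$, independent keystones attain this bound. The consequence is robust but not linear.

**Fact 3.1.** *For quantifier-free rules, $q$ is a linear consequence of $S$ if and only if there is a $C$ such that every scene satisfies*

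$$p_\sigma(\bar q)\le C\sum_{r\in S}p_\sigma(\bar r).\tag{3.1}$$

**Proof.** Averaging (3.1) over $D$ and using Fact 2.1(a) gives $\Phi(\delta)\le C|S|\delta$. Conversely, Fact 2.1(b) gives $p_\sigma(\bar q)\le\Phi(\delta)$ whenever $\delta>\max_r p_\sigma(\bar r)$. □

### 3.3. Deduction: Soundness and completeness

Classical consequence over finite scenes is undecidable for $\alpha=3$. Indeed, a sentence $\forall x\exists y\forall z\,\varphi$ is captured by the rules $R(x,y,z)\equiv\varphi$ and $\exists y\forall z\,R(x,y,z)$, and finite satisfiability of such sentences is undecidable [5]. Robust consequence is simpler because all the witnesses can be placed on a few tokens, where the rules may fail at little cost.

Regard each occurrence of an expression in $S\cup\{q\}$ as a *template*. A *ground expression* is a template with distinct tokens substituted for its free variables. A *literal* is a ground expression (positive) or its negation (negative). Two literals *clash* if no scene containing their tokens makes both true.

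A *table* on $\mathcal A$ assigns a truth value to every ground expression on $\mathcal A$. Rules can be evaluated on a table without reference to any scene. A table is *coherent* if no two of the literals it makes true clash. The table of a scene is clearly coherent. The following converse uses tournaments in the manner of Fiuk, Kieroński and Michielini [10].

**Fact 3.2.** *There is a number $w$, depending only on $\alpha$, such that every coherent table on $\mathcal A$ is the restriction of the table of a scene with $w$ additional tokens. It is decidable whether two literals clash.*

**Proof.** Take a tournament on a new set $W$ of tokens, colored with the $2\alpha$ colors $(\pm,h)$ for $1\le h\le\alpha$. We require that for every set of at most $\alpha$ tokens of $W$ and every color, some token of that color beats them all. A random tournament with $k$ tokens of each color has this property for large $k$, as in [7]. There are polynomially many requirements, and each fails with probability at most $(1-2^{-\alpha})^{k-\alpha}$. Put $w=|W|$, and let every token of $W$ beat every token of $\mathcal A$.

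Write each literal on $\mathcal A$ in prenex form, with any negation next to the relation. Give it the following strategy on $\mathcal A\cup W$. If the literal has sign $\pm$ and its $h$th quantifier is existential, choose the first token of color $(\pm,h)$ that beats the values of all earlier quantified variables. A play of the strategy ends in a tuple of arguments of the relation. Call the tuples obtainable in this way the *cells* of the literal.

We claim that a positive and a negative literal on the same relation clash if they share a cell. Fix two plays ending in that cell. Call a token *chosen* if it is the value of an existential variable in either play. Its color identifies that variable uniquely. Say that a chosen token $c$ *depends* on $b$ if $b$ is the value of a variable preceding that of $c$ in the same play. Then $c$ beats $b$.

There is no cycle of dependence among the chosen tokens. If $c$ depends on $b$ and both were chosen in one play, then $b$ was chosen earlier, since otherwise $b$ would beat itself. So a cycle must contain tokens chosen in both plays. Let $b$ and $b'$ be the last of its tokens to be chosen in the first and second play, respectively. Some token of the cycle depends on $b$, and it must have been chosen in the second play. Hence $b$ occurs in that play before $b'$ is chosen, and $b'$ beats $b$. By symmetry $b$ beats $b'$, which is impossible.

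Now suppose that some scene made both literals true, and fix winning strategies for them there. Map the tokens of our two plays into that scene as follows. The free arguments of the literals lie in $\mathcal A$, so they are not chosen, and we leave them fixed. Other unchosen tokens are mapped arbitrarily. Each chosen token, in order of dependence, is mapped to the reply of the winning strategy to the images of the earlier values. This produces two winning plays that end in the same tuple. The relation is then both true and false on that tuple, which proves the claim.

Given a coherent table, make each relation true exactly on the cells of its positive literals that are true in the table. By the claim, every literal true in the table now has a winning strategy. This is the required scene.

The same construction shows that two literals clash precisely when they have the same relation, opposite signs and a common cell. This can be checked with $\mathcal A$ consisting of their own tokens. □

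We now describe the deduction procedure. Let $q$ have $s\ge1$ variables, adding an unused one if necessary. A *grid* is a token set $\{1,\dots,s\}\times\{1,\dots,m\}$, ordered lexicographically. Its $i$th *block* consists of the tokens with first coordinate $i$. A *transversal* is a binding that sends each $x_i$ into block $i$.

Two tuples of distinct tokens have the same *shape* if their corresponding entries lie in the same blocks and are in the same relative order. A table on a grid is *uniform* if the value of each ground expression depends only on its template and the shape of its arguments.

Let $\Theta(S,q)$ be the propositional formula with one variable for each template and shape, which asserts the following of the corresponding uniform table on the grid with $m=2\alpha$:

- it is coherent;
- it satisfies every rule of $S$ at every binding;
- it violates $q$ at the transversals.

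The procedure accepts $q$ when $\Theta(S,q)$ is unsatisfiable.

**Theorem 1.**

(a) *If $\Theta(S,q)$ is unsatisfiable, then $\Phi(\delta)\le C\delta^c$ for constants $C,c>0$ computable from $S$ and $q$.*

(b) *If it is satisfiable, then for all large $n$ there is a symmetric distribution in which every rule of $S$ has error at most $\alpha w/n$, while $q$ has error at least $s^{-s}-o(1)$.*

*Hence the procedure is sound and complete for robust consequence. For fixed $\alpha$, robust consequence is coNP-complete, and is decidable in polynomial time when all the rules are Horn clauses in their expressions.*

**Proof.** For (a) we first show that there is a computable $m$ such that every table on the grid with blocks of size $m$ has a uniform subgrid with blocks of size $2\alpha$. Color each subset $I$ of $\{1,\dots,m\}$ of size at most $\alpha$ by the table on $\{1,\dots,s\}\times I$, with $I$ renumbered in increasing order. For large $m$, Ramsey's theorem [23] gives a set of $2\alpha s$ indices on which the color depends only on $|I|$. Divide this set into $s$ consecutive stretches, and use the $i$th stretch in block $i$. This subgrid is uniform.

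Suppose that the large grid is placed on distinct tokens of a scene, and that all its transversals violate $q$. Its table is coherent. Since $\Theta(S,q)$ is unsatisfiable, some rule of $S$ is violated within the uniform subgrid.

Let $\nu_r(\sigma)$ be the fraction of bindings at which $r$ is violated in $\sigma$. Let $\beta(\sigma)$ be the fraction of all $n^s$ tuples that consist of distinct tokens and violate $q$. Place the $sm$ grid points independently and uniformly. By Jensen's inequality, applied once for each block, all $m^s$ transversals are violations with probability at least $\beta(\sigma)^{m^s}$. The preceding paragraph then gives

$$\beta(\sigma)^{m^s}\le\frac{(sm)^2}{n}+(sm)^\alpha\sum_{r\in S}\nu_r(\sigma).$$

For symmetric $D$ we have $\mathbb E\,\nu_r=er_D(r)$ and $\mathbb E\,\beta\ge er_D(q)-s^2/n$. Average over $D$, apply Jensen's inequality again, and let $n$ grow. This yields

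$$\Phi(\delta)\le\big(|S|(sm)^\alpha\delta\big)^{1/m^s}.$$

For (b), a satisfying assignment defines a uniform table on a grid of any size. Each coherence condition and each binding involves at most $2\alpha$ tokens, and so has a copy of the same shape in the grid used for $\Theta$. The larger table is therefore coherent, satisfies $S$, and violates $q$ at every transversal.

Restrict this table to $n-w$ tokens in blocks of nearly equal size, apply Fact 3.2, and permute the tokens at random. A rule of $S$ can fail only at a binding that meets $W$, which has probability at most $\alpha w/n$. The transversals form a fraction $s^{-s}-o(1)$ of the bindings of $q$.

For fixed $\alpha$ there are boundedly many shapes, bindings and forms of clash, so $\Theta$ can be built in polynomial time. Taking $S$ empty and $q$ a Boolean combination of unary atoms in one variable shows coNP-hardness. The coherence conditions are implications between two variables, so $\Theta$ is a Horn formula when the rules are Horn clauses. □

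Part (b) shows that an inference rejected by the procedure loses at least a factor proportional to $n$. The exponent in (a) depends on the rules and may be very small. We now ask whether the true rate can be determined.

### 3.4. Accuracy: Incompleteness

Recall that $\Sigma^0_2$ is the class of sets definable as $\exists a\forall b\,P$ with $P$ decidable. A $\Sigma^0_2$-hard set is not recursively enumerable, and neither is its complement.

**Theorem 2.** *Consider quantifier-free rules with at most 36 variables over binary relations.*

(a) *Linear consequence is $\Sigma^0_2$-complete, even with one premise.*

(b) *There are an absolute constant $C_0$ and an algorithm that maps each Turing machine $M$ to a premise and a conclusion with the following properties. If $M$ does not halt on blank tape, then $\Phi(\delta)\le C_0\delta$ for all $\delta$. If it halts, then there is a $c<1$ such that $\Phi(\delta)\ge\delta^c$ for arbitrarily small $\delta$.*

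The proof occupies the next two subsections. We first compare two densities in scenes that satisfy certain axioms exactly, and then remove that assumption.

#### 3.4.1. The exact case

A *tile system* consists of a finite set $\Sigma$, an initial tile, a set of final tiles, and two relations $N_1,N_2\subseteq\Sigma^2$. A *solution of side* $T$ is a map $\tau:\{0,\dots,T\}^2\to\Sigma$ such that $\tau(0,0)$ is initial, $\tau(T,T)$ is final, and

$$(\tau(i,j),\tau(i+1,j))\in N_1,\qquad(\tau(i,j),\tau(i,j+1))\in N_2$$

wherever these are defined.

We use the standard encoding of computations by tilings (see [5,6]). From a machine with a designated state one can compute a tile system that has a solution of side $T$ exactly when the machine, started on a blank one-way tape, is in that state after $T$ steps. The tile at $(i,j)$ records cells $j-1,j,j+1$ at time $i$, whether $i$ or $j$ is zero, and the state if the head is at or to the left of $j$.

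Fix a tile system. Our scenes give each ordered pair of tokens a *label* $\lambda(u,v)$ with these components:

- truth values $\approx$, $E_1$, $E_2$, $\mathit{Diag}$, $\mathit{Less}$, $\mathit{End}$ and $L$;
- two phases $\mathit{ph}_1,\mathit{ph}_2\in\mathbb Z_3\cup\{*\}$;
- a value $\mathit{tile}\in\Sigma$.

Labels are encoded by binary relations $R_1,\dots,R_\ell$ through a fixed map from $\{0,1\}^\ell$ onto the set of labels. Thus every pair in every scene has a label.

Say that $u'$ is *1-ahead of $u$ at $v$* if $E_1(u,u')$, $\mathit{ph}_1(u,v)\ne*$ and $\mathit{ph}_1(u',v)=\mathit{ph}_1(u,v)+1$. Similarly, $v'$ is *2-ahead of $v$ at $u$* if $E_2(v,v')$, $\mathit{ph}_2(u,v)\ne*$ and $\mathit{ph}_2(u,v')=\mathit{ph}_2(u,v)+1$.

The following axioms are quantified over all tokens, distinct or not. Each is a conjunction of statements in at most five variables.

(A1) $x\approx x$. If $x\approx x'$, then $\lambda(x,y)=\lambda(x',y)$ and $\lambda(y,x)=\lambda(y,x')$.

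(A2) $E_1$ and $E_2$ are symmetric and irreflexive.

(A3) If $E_2(v,v')$, then $\mathit{ph}_1$ and $\mathit{End}$ agree on $(u,v)$ and $(u,v')$. If $E_1(u,u')$, then $\mathit{ph}_2$ agrees on $(u,v)$ and $(u',v)$.

(A4) On $(x,x)$ both phases are $0$, $\mathit{Diag}$ holds, and the tile is initial.

(A5) Suppose $\mathit{Diag}(u,v)$ and not $\mathit{End}(u,v)$. Of any two $E_1$-neighbors $u'\not\approx u''$ of $u$, at least one is 1-ahead of $u$ at $v$. Of any two $E_2$-neighbors $v'\not\approx v''$ of $v$, at least one is 2-ahead of $v$ at $u$.

(A6) Suppose that neither phase of $(u,v)$ is $*$. If $u'$ is 1-ahead of $u$ at $v$, then $(\mathit{tile}(u,v),\mathit{tile}(u',v))\in N_1$. If $v'$ is 2-ahead of $v$ at $u$, then $(\mathit{tile}(u,v),\mathit{tile}(u,v'))\in N_2$.

(A7) $\mathit{Diag}$ and $\mathit{Less}$ never hold together. Suppose that $v'$ is 2-ahead of $v$ at $u$. If $\mathit{Diag}(u,v)$ or $\mathit{Less}(u,v)$, then $\mathit{Less}(u,v')$. If $\mathit{Diag}(u,v)$ and $u'$ is 1-ahead of $u$ at $v$, then $\mathit{Diag}(u',v')$.

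(A8) If $\mathit{Diag}(u,v)$ and $\mathit{End}(u,v)$, then $\mathit{tile}(u,v)$ is final.

(A9) Suppose $E_2(x,z)$. Then $L(x,z)$ is false, and $\mathit{End}(u,x)$ implies $L(u,z)$. If also $E_2(x,z')$, $z\not\approx z'$ and $E_1(u,u')$, then the following is false:

$$\neg L(u,z)\wedge L(u',z)\wedge\neg L(u,z')\wedge L(u',z').$$

Since $\approx$ is itself part of the label, (A1) makes it an equivalence relation, and labels are well defined on pairs of classes. By (A2), $E_1$ and $E_2$ are simple graphs on the classes.

In the graph $E_i$, repeatedly delete a vertex that has at most one remaining neighbor, and direct its remaining edge, if any, away from it. Call the set that survives the *core* $C_i$. Every vertex of $C_i$ has at least two neighbors in $C_i$. Every edge with an end outside $C_i$ has been directed, and no vertex has more than one outgoing edge.

**Fact 3.3.** *Suppose that a scene satisfies (A1)–(A8), and that $x\in C_1\cap C_2$. Then the tile system has a solution. If (A9) also holds, there is a solution whose side is at least the $E_2$-degree of $x$.*

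**Proof.** We construct an $E_1$-walk $u_0,\dots,u_k$ in $C_1$ and an $E_2$-walk $v_0,\dots,v_k$ in $C_2$ such that, for all $i,j\le k$,

$$\mathit{ph}_1(u_i,v_j)=i\bmod3,\qquad \mathit{ph}_2(u_i,v_j)=j\bmod3,\qquad \mathit{Diag}(u_i,v_i).$$

Start with $u_0=v_0=x$, using (A4). Suppose that $\mathit{End}(u_k,v_k)$ is false. Both vertices have two neighbors in their cores. By (A5) we can choose $u_{k+1}\in C_1$ that is 1-ahead of $u_k$ at $v_k$, and $v_{k+1}\in C_2$ that is 2-ahead of $v_k$ at $u_k$. Axiom (A3), applied along the walks, gives all the new phases. Axiom (A7) gives $\mathit{Diag}(u_{k+1},v_{k+1})$.

For $i<k$, repeated use of (A7) gives $\mathit{Less}(u_i,v_k)$, whereas $\mathit{Diag}(u_k,v_k)$ holds. Hence $u_i\ne u_k$. As the scene is finite, the construction stops at some $T$ with $\mathit{End}(u_T,v_T)$. By (A4), (A6) and (A8), the map $\tau(i,j)=\mathit{tile}(u_i,v_j)$ is a solution of side $T$.

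Now assume (A9). Axiom (A3) gives $\mathit{End}(u_T,x)$. For every $E_2$-neighbor $z$ of $x$, therefore, $L(u_i,z)$ is false at $i=0$ and true at $i=T$. At each of the $T$ steps it changes from false to true for at most one such class $z$. So $x$ has at most $T$ neighbors. □

The two formulas whose densities we compare are

$$H=E_1(x,y)\wedge E_2(x,z),$$

$$F=\bigvee_{i=1,2}\Big[E_i(x,y)\wedge E_{3-i}(x,z)\wedge E_{3-i}(x,z')\wedge(x'\approx x\ \vee\ x'\approx y)\Big].$$

**Fact 3.4.** *The inequality $p_\sigma(H)^2\le K^2p_\sigma(F)$ holds in each of the following cases:*

(a) *$\sigma$ satisfies (A1)–(A8), the tile system has no solution, and $K=4$;*

(b) *$\sigma$ satisfies (A1)–(A9), every solution has side at most $b$, and $K=4+\sqrt b$.*

**Proof.** Let $\mu_x$ be the fraction of tokens in class $x$, and let $g_i(x)$ be the sum of $\mu_y$ over the $E_i$-neighbors $y$ of $x$. Write $f=p_\sigma(F)$. Then

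$$p_\sigma(H)=\sum_x\mu_x\,g_1(x)\,g_2(x).\tag{3.2}$$

For a set $P$ of ordered $E_i$-edges put

$$\Lambda(P)=\sum_{(x,y)\in P}\mu_x\mu_y\,g_{3-i}(x).$$

If each class is the first member of at most $k$ pairs of $P$, the Cauchy–Schwarz inequality gives

$$\Lambda(P)^2\le\Big(\sum_P\mu_x\Big)\Big(\sum_P\mu_x\mu_y^2\,g_{3-i}(x)^2\Big)\le kf.\tag{3.3}$$

The last step holds because the second sum is at most the density of the case $x'\approx y$ of $F$. If instead each class is the second member of at most one pair, the case $x'\approx x$ gives

$$\Lambda(P)^2\le\Big(\sum_P\mu_y\Big)\Big(\sum_P\mu_y\mu_x^2\,g_{3-i}(x)^2\Big)\le f.\tag{3.4}$$

The classes $x\notin C_i$ contribute $\Lambda(P)$ to (3.2), where $P$ consists of the ordered $E_i$-edges $(x,y)$ with $x\notin C_i$. All these edges have been directed. To those directed from $x$ to $y$ apply (3.3) with $k=1$, and to the others apply (3.4). The contribution is at most $2\sqrt f$. So the classes outside $C_1\cap C_2$ contribute at most $4\sqrt f$ in all.

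In case (a), Fact 3.3 shows that $C_1\cap C_2$ is empty. In case (b), it shows that every class in $C_1\cap C_2$ has $E_2$-degree at most $b$. By (3.3) with $i=2$, these classes contribute at most $\sqrt{bf}$. □

**Fact 3.5.** *Suppose that there is a solution of side $T$, and put $g=2T+3$. For each $d\ge3$ there is a scene $\sigma$ on $N\le d^{2g}$ tokens that satisfies (A1)–(A8) and has*

$$p_\sigma(H)=d^2/N^2,\qquad 0<p_\sigma(F)\le\frac4d\,p_\sigma(H)^2.$$

*If $d^2\le T$, the scene can be made to satisfy (A9) as well.*

**Proof.** By the theorem of Erdős and Sachs [9], there is a connected $d$-regular graph $G$ of girth at least $g$ with at most $d^g$ vertices. The tokens are the ordered pairs of vertices of $G$. For tokens $u=(u^1,u^2)$ and $v=(v^1,v^2)$, put

$$i=\operatorname{dist}(u^1,v^1),\qquad j=\operatorname{dist}(u^2,v^2).$$

Label $(u,v)$ as follows.

- The relations $\approx$, $E_1$ and $E_2$ hold when $(i,j)$ is $(0,0)$, $(1,0)$ and $(0,1)$, respectively.
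- $\mathit{Diag}$ means $i=j\le T$, $\mathit{Less}$ means $i<j$, and $\mathit{End}$ means $i=T$.
- The first phase is $i\bmod3$ if $i\le T$, and $*$ otherwise. The second is defined from $j$ in the same way.
- The tile is $\tau(i,j)$ if $i,j\le T$, where $\tau$ is the solution, and is arbitrary otherwise.

An $E_1$-step preserves $j$ and changes $i$ by at most one. It is therefore 1-ahead exactly when it takes $i$ to $i+1\le T$. The corresponding statements hold for $E_2$. This verifies (A1)–(A4) and (A6)–(A8).

For (A5), suppose that $i<T$ and that two neighbors of $u^1$ are within distance $i$ of $v^1$. Their shortest paths to $v^1$ avoid $u^1$. So $G$ has a cycle of length at most $2i+2<g$, which is impossible. The second coordinate is treated in the same way.

If $d^2\le T$, color the vertices of $G$ greedily with colors $\chi(\cdot)\in\{1,\dots,T\}$ so that distinct vertices with a common neighbor receive different colors. Let $L(u,v)$ mean $i\ge\chi(v^2)$. An $E_2$-neighbor $z$ of $x$ has $z^1=x^1$, and this gives the first two assertions of (A9). If $L(\cdot,z)$ becomes true in an $E_1$-step from $u$ to $u'$, then $\chi(z^2)=\operatorname{dist}(u'^1,x^1)$. This holds for at most one neighbor $z$, which gives the third.

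Finally, each token has $d$ neighbors of each kind. So $H$ has density $d^2/N^2$, and each of the four cases of $F$ has density $d^3/N^4$. □

#### 3.4.2. The general case

Learned rules are not exact, so we must now allow the axioms to fail. Choose as the list of axioms either (A1)–(A8) or (A1)–(A9). Let $V(x_1,\dots,x_5)$ be the quantifier-free formula saying that some axiom on the list fails under some substitution of $x_1,\dots,x_5$ for its variables, with repetitions allowed. Put

$$X=H^{12},\qquad Y=V\vee(H^{10}\times F).$$

Both can be written with the same 36 variables. The premise will be $\neg Y$ and the conclusion $\neg X$.

**Fact 3.6.** *Let $K\ge4$. Suppose that $p_\sigma(H)^2\le K^2p_\sigma(F)$ in every scene satisfying the axioms. Then every scene, whether or not it satisfies them, has*

$$p_\sigma(X)\le2(31K^2)^5\,p_\sigma(Y).$$

**Proof.** Write $h,f,v$ for the densities of $H,F,V$ in $\sigma$. We may assume $h>0$. Put $m=\lceil30K^2/h^2\rceil$, so that $m\le31K^2/h^2$, and draw a scene $\rho$ from $\sigma^{(m)}$. Whatever the outcome,

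$$p_\rho(H\times H)\le K^2p_\rho(F)+\mathbf 1[\rho\text{ violates an axiom}].$$

If $\rho$ violates an axiom, then $V$ holds on some set of five of its tokens. This has probability at most $\binom m5v\le m^5v/2$. The formulas $H\times H$ and $F$ have six and five variables. Taking expectations and using Fact 2.1, we obtain

$$h^2-\frac{18}m\le K^2\Big(f+\frac{13}m\Big)+\frac{m^5v}2 .$$

Since $(18+13K^2)/m\le15K^2/m\le h^2/2$, it follows that $h^2\le2K^2f+m^5v$. Multiplying by $h^{10}$ gives

$$h^{12}\le2K^2h^{10}f+(31K^2)^5v .$$

Both $h^{10}f$ and $v$ are at most $p_\sigma(Y)$. □

**Proof of Theorem 2.** By Fact 3.1, linear consequence says that there is an integer $C$ such that a decidable inequality holds in all scenes. So it belongs to $\Sigma^0_2$.

It is $\Sigma^0_2$-complete whether a machine enters a designated state only finitely often, since this includes the finiteness problem for recursively enumerable sets [24]. Given a machine, form its tile system and use axioms (A1)–(A9).

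If the state is entered finitely often, then the sides of the solutions are bounded. Facts 3.4(b), 3.6 and 3.1 show that $\neg X$ is a linear consequence of $\neg Y$.

Otherwise there are solutions of arbitrarily large side. For every $d\ge3$, Fact 3.5 then supplies a scene satisfying all the axioms. In it $V$ has density zero, and

$$0<p_\sigma(Y)\le\frac4d\,p_\sigma(X).\tag{3.5}$$

No constant satisfies (3.1). This proves (a).

For (b), designate the halting state and use only (A1)–(A8). If the machine does not halt, Facts 3.4(a) and 3.6 give $\Phi(\delta)\le C_0\delta$ with $C_0=2\cdot496^5$.

If it halts after $T$ steps, then (3.5) is again attained for every $d\ge3$, now with $g=2T+3$ fixed. Put $\varepsilon=p_\sigma(X)$ and $\delta=p_\sigma(Y)$. We have $\varepsilon\ge N^{-24}\ge d^{-48g}$. For $d\ge16$,

$$\delta\le\varepsilon\,d^{-1/2}\le\varepsilon^{1+1/(96g)}.$$

By Fact 2.1(b), $\Phi(\delta)\ge\varepsilon\ge\delta^c$ with $c=96g/(96g+1)$. Also $\delta\to0$ as $d\to\infty$. □

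The constant in a linear consequence cannot be bounded by any computable function of the rules. If it could, a search for a scene violating (3.1) would enumerate the non-consequences.

Binary relations are necessary for the theorem. With unary relations, each density is a polynomial in the frequencies of finitely many kinds of token. The existence of $C$ in (3.1) is then a first-order statement about the real field, and is decidable [25].

#### 3.4.3. Preconditions

A rule can have small error merely because its precondition is rare. It is often more informative to use the *conditional error*

$$cer_D(q)=D(Q\wedge\neg\psi)/D(Q).$$

The learning algorithm of [26] controls this quantity, since it draws its examples from the scenes that satisfy $Q$.

**Definition.** A quantifier-free rule $q$ is a *conditional consequence* of a set $S$ of such rules if for every $\varepsilon>0$ there is a $\delta>0$ with the following property. Whenever an extendible distribution gives all the preconditions positive probability and has $cer_D(r)\le\delta$ for all $r\in S$, it has $cer_D(q)\le\varepsilon$.

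This is the entailment of Adams [3], applied to objects drawn from an unbounded population.

**Theorem 3.** *Conditional consequence is $\Sigma^0_2$-hard. This holds for one premise $r$ and a conclusion $q$ with the same precondition, using 37 variables and binary relations. Moreover, no algorithm distinguishes the following two cases:*

(a) *$cer_D(q)\le(C_0+1)\,cer_D(r)$ for every extendible $D$ for which these are defined;*

(b) *there are extendible distributions with $cer_D(q)=1$ and $cer_D(r)$ arbitrarily small.*

**Proof.** Take $X$ and $Y$ from either part of the proof of Theorem 2. Let $U$ be the atom $R(y,y)$, with a new relation $R$ and a new variable $y$. Put $Q=X\vee Y\vee U$, and let

$$r:\ Q\to(U\vee\neg Y),\qquad q:\ Q\to U .$$

The premise is consistent, since it holds without error when $U$ is always true. The violations are $\bar r=Y\times\neg U$ and $\bar q=(X\vee Y)\times\neg U$.

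Suppose that $p_\sigma(X)\le Cp_\sigma(Y)$ in all scenes. Then $p_\sigma(\bar q)\le(C+1)p_\sigma(\bar r)$ in all scenes. The same inequality holds for extendible distributions. Dividing by $D(Q)$ gives $cer_D(q)\le(C+1)\,cer_D(r)$.

Otherwise, take the scenes of (3.5), make $R$ empty, and let $D=\sigma^{(37)}$. Then $cer_D(q)=1$ and $cer_D(r)\le4/d$. The two reductions of Theorem 2 now give the two assertions. □

Extendibility can be replaced by a lower bound on the probability of the precondition. For a symmetric distribution on $n$ tokens with $D(Q)\ge n^{-1/2}$, Fact 2.1(a) changes the inequality in (a) by only $O(n^{-1/2})$. Each counterexample $\sigma^{(n)}$ meets this lower bound once $n$ is large.

#### 3.4.4. A single symmetric relation

If the number of variables may grow, one undirected graph relation is enough. For a family $\mathcal X$ of graphs on $k$ vertices, let $p_G(\mathcal X)$ be the probability that $k$ independent random vertices of $G$ induce a member of $\mathcal X$. Two draws of the same vertex count as nonadjacent. By continuity, a linear inequality among these densities holds for all finite graphs exactly when it holds for all graphons.

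**Proposition.** *Given two families $\mathcal X,\mathcal Y$ of graphs on the same number of vertices, it is $\Sigma^0_2$-complete whether there is a $C$ such that $p_G(\mathcal X)\le Cp_G(\mathcal Y)$ for all $G$.*

**Proof.** Membership in $\Sigma^0_2$ is clear. For hardness we interpret scenes over $R_1,\dots,R_\ell$ in graphs.

A *frame* consists of lists of vertices numbered $0,\dots,\ell+1$. List $i$ must form a clique of size $i+5$, and there must be no edges between different lists. An *object* of the frame is a tuple $(x^0,\dots,x^{\ell+1})$ such that:

- $x^i$ is adjacent to the first member of list $i$ and to no other member of that list;
- $x^0$ is adjacent to $x^i$ for every $i\ge1$.

The objects, if there are any, form a scene in which $R_i(\bar x,\bar y)$ means that $x^i$ is adjacent to $y^{\ell+1}$.

For $\varphi\in\{X,Y\}$, let $\varphi^*$ say that its variables consist of a frame and 36 objects satisfying $\varphi$. This is a quantifier-free formula about graphs. Conditional on a frame, its probability is $\kappa^{36}p_\sigma(\varphi)$. Here $\kappa$ is the probability that a random tuple is an object, and $\sigma$ is the scene of objects. So if $p_\sigma(X)\le Cp_\sigma(Y)$ in all scenes, then $p_G(X^*)\le Cp_G(Y^*)$ in all graphs.

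Conversely, given a scene $\sigma$, take vertices $(u,i)$ for all tokens $u$ and $0\le i\le\ell+1$. Join $(u,0)$ to $(u,i)$ for $i\ge1$. For $1\le i\le\ell$, join $(u,i)$ to $(v,\ell+1)$ when $R_i(u,v)$ holds. This graph is 3-colorable. Add disjoint cliques $Z_i$ of sizes $i+5$, and join one vertex $z_i$ of $Z_i$ to all the vertices $(u,i)$.

A clique containing a vertex $(u,i)$ has size at most four. So each list of a frame lies within some $Z_j$, and different lists lie within different ones. Comparing sizes, list $i$ enumerates $Z_i$. If some list does not begin with its $z_i$, there are no objects. Otherwise the objects are exactly the tuples $((u,0),\dots,(u,\ell+1))$, and they form a copy of $\sigma$. Thus the densities of $X^*$ and $Y^*$ are the same positive multiple of $p_\sigma(X)$ and $p_\sigma(Y)$.

Finally, a quantifier-free formula in $k$ variables describes a set of labeled graphs. Closing that set under isomorphism multiplies its density by a factor between $1$ and $k!$, which does not affect the existence of $C$. □

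## 4. Related work

*PAC semantics* has been developed mainly for answering queries with the help of examples. Juba [17] showed how to reason from premises that are learned only implicitly, and relational versions are studied in [12,13]. Kuželka et al. [20] bound the number of false facts obtained by restricted forms of inference from imperfect relational rules. Valiant [27] applies robust logic to language models. These works establish guarantees for particular procedures. Our results concern the set of all inferences for which a guarantee exists.

*Probabilistic logics* with quantifiers and arithmetic are highly undecidable, as Abadi and Halpern showed [1]. Kuyper [19] studies a logic in which the universal quantifier means "for most". Its satisfiability problem is undecidable at a fixed positive error and decidable at error zero. The latter result is the closest precedent for Theorem 1, and the idea of placing witnesses on a negligible set belongs to that line of work. Theorem 1 also uses Ramsey's method of uniform models [23], Erdős's counting of complete multipartite configurations [8], and the tournaments of [7,10]. Theorems 2 and 3 need neither quantifiers nor numerical probabilities within the rules.

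*Default reasoning* with probabilities close to one originates with Adams [3]. Its propositional entailment relation has a finite axiomatization and is coNP-complete [21]. Friedman, Halpern and Koller [11] gave a complete axiomatization of a first-order conditional logic that imposes no symmetry on the objects. Bacchus et al. [4] interpret defaults as statistical statements about a population. Theorem 3 shows that Adams's entailment has no effective complete axiomatization once binary relations are allowed and the objects are exchangeable.

*Inequalities between graph densities* were shown undecidable by Hatami and Norin [15], using Hilbert's tenth problem. Their theorem concerns an inequality with prescribed coefficients. The Proposition shows that undecidability persists when the probabilities of two events need only be compared up to an unspecified factor. With an arbitrarily small additive error, by contrast, every valid linear inequality has a sum-of-squares proof [22]. Comparisons between purely positive patterns are studied in [18], and related decision problems for information inequalities in [2]. Our construction uses negation and makes no claim about those problems. The use of tilings to encode computations, on which it does rely, goes back to Wang and Büchi and is surveyed in [6,14].

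## 5. Conclusion

New rules can be deduced soundly and completely in a robust logic, provided that we ask only for their error to vanish with that of the premises, uniformly in the number of objects. For bounded arity this is no harder than propositional deduction. If we ask for a constant-factor loss, or for accuracy relative to a precondition, then every sound procedure misses some valid inferences. Both negative results depend on the population being unbounded, since for a fixed number of tokens the possible errors form a computable polytope.

Several questions remain. Theorem 2 shows that one cannot decide whether the best exponent $c$ in $\Phi(\delta)=O(\delta^c)$ reaches one, but it does not rule out approximating that exponent. We have not tried to minimize the number of variables. It would also be useful to know whether linear consequence is decidable for Horn rules.

## References

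[1] M. Abadi, J.Y. Halpern, Decidability and expressiveness for first-order logics of probability, Inform. and Comput. 112 (1994) 1–36.

[2] M. Abo Khamis, P.G. Kolaitis, H.Q. Ngo, D. Suciu, Decision problems in information theory, in: Proc. ICALP, 2020; arXiv:2004.08783.

[3] E.W. Adams, The Logic of Conditionals, Reidel, Dordrecht, 1975.

[4] F. Bacchus, A.J. Grove, J.Y. Halpern, D. Koller, From statistical knowledge bases to degrees of belief, Artificial Intelligence 87 (1996) 75–143.

[5] E. Börger, E. Grädel, Y. Gurevich, The Classical Decision Problem, Springer, Berlin, 1997.

[6] P. van Emde Boas, The convenience of tilings, in: A. Sorbi (Ed.), Complexity, Logic, and Recursion Theory, Marcel Dekker, New York, 1997, pp. 331–363.

[7] P. Erdős, On a problem in graph theory, Math. Gazette 47 (1963) 220–223.

[8] P. Erdős, On extremal problems of graphs and generalized graphs, Israel J. Math. 2 (1964) 183–190.

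[9] P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251–257.

[10] O. Fiuk, E. Kieroński, V. Michielini, On the complexity of Maslov's class $\overline{\mathrm K}$, in: Proc. LICS, 2024.

[11] N. Friedman, J.Y. Halpern, D. Koller, First-order conditional logic for default reasoning revisited, ACM Trans. Comput. Logic 1 (2000) 175–207.

[12] L. Ge, B. Juba, Query-driven learning for lifted reasoning, arXiv:2610.34747, 2026.

[13] L. Ge, B. Juba, K. Nilsson, A. Shao, Lifted relational probabilistic inference via implicit learning, arXiv:2602.14890, 2026.

[14] D. Harel, Recurring dominoes: Making the highly undecidable highly understandable, Ann. Discrete Math. 24 (1985) 51–72.

[15] H. Hatami, S. Norin, Undecidability of linear inequalities in graph homomorphism densities, J. Amer. Math. Soc. 24 (2011) 547–565.

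[16] D. Hume, A Treatise of Human Nature, Book I, Part IV, Section I, 1739.

[17] B. Juba, Implicit learning of common sense for reasoning, in: Proc. IJCAI, 2013; see also arXiv:1209.0056.

[18] S. Kopparty, B. Rossman, The homomorphism domination exponent, European J. Combin. 32 (2011) 1097–1114.

[19] R. Kuyper, Computational aspects of satisfiability in probability logic, Math. Logic Quart. 60 (2014) 444–470.

[20] O. Kuželka, Y. Wang, J. Davis, S. Schockaert, PAC-reasoning in relational domains, in: Proc. UAI, 2018; arXiv:1803.05768.

[21] D. Lehmann, M. Magidor, What does a conditional knowledge base entail?, Artificial Intelligence 55 (1992) 1–60.

[22] L. Lovász, B. Szegedy, Random graphons and a weak Positivstellensatz for graphs, J. Graph Theory 70 (2012) 214–225.

[23] F.P. Ramsey, On a problem of formal logic, Proc. London Math. Soc. 30 (1930) 264–286.

[24] R.I. Soare, Recursively Enumerable Sets and Degrees, Springer, Berlin, 1987.

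[25] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, Berkeley, 1951.

[26] L.G. Valiant, Robust logics, Artificial Intelligence 117 (2000) 231–253.

[27] L.G. Valiant, Enhanced and efficient reasoning in large learning models, arXiv:2605.14036, 2026.
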